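# GENERIC IDENTIFICATION OF SUPPORT AND RANK BY GENERALIZED CONTRACTION-PROXIMAL POINT ALGORITHMS: A NECESSARY AND SUFFICIENT CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm

$$x_{n+1}=\alpha_nh(x_n)+\beta_nx_n+\mu_nV_{\lambda_n}x_n+e_n,\qquad V_\lambda=\mathrm{prox}_{\lambda g}(I-\lambda\nabla f),$$

selects one minimizer of $f+g$. We ask whether $V_{\lambda_n}x_n$ acquires the support, or the rank, of this minimizer after finitely many steps. The usual nondegeneracy hypothesis fails whenever the selected point lies on the relative boundary of the solution set. We consider finite-dimensional least squares problems with a polyhedral, group lasso or nuclear norm regularizer, and assume that $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\inf\mu_n>0$ and that $\{\lambda_n\}$ stays in a compact subset of $(0,2/L)$. We prove that the exact algorithm with a constant anchor has finite identification, for every matrix of squared norm at most $L$ and almost all data and anchors, if and only if

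$$\frac{\alpha_{n+1}/\mu_{n+1}}{\alpha_n/\mu_n}\to1\quad\text{and}\quad\lambda_{n+1}-\lambda_n\to0 .$$

The error tolerances that preserve this property are exactly those of order $o(\alpha_n)$. The proof rests on an asymptotic formula for the residual, valid in Hilbert spaces under an error bound and a flatness condition.

*2020 Mathematics Subject Classification:* 47H09, 49J52, 65K05, 90C25.

*Keywords:* Viscosity method, proximal gradient operator, finite identification, degeneracy, lasso, nuclear norm.

## 1. Introduction and preliminaries

Let $H$ be a real Hilbert space, and let $\Gamma_0(H)$ denote the class of proper lower semicontinuous convex functions on $H$. We study the problem

$$\min_{x\in H}f(x)+g(x),\tag{1.1}$$

where $f,g\in\Gamma_0(H)$, $f$ has an $L$-Lipschitz gradient with $L>0$, and the solution set $S$ is nonempty. Put $V_\lambda=\mathrm{prox}_{\lambda g}(I-\lambda\nabla f)$. For step sizes in a compact subset of $(0,2/L)$, the proximal gradient method

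$$x_{n+1}=V_{\lambda_n}x_n\tag{1.2}$$

converges weakly to a point of $S$, see [4]. Building on a viscosity method of Duan and Song [8] for the lasso, Duan and Gao [7] studied the iteration

$$x_{n+1}=\alpha_nh(x_n)+\beta_nx_n+\mu_nV_{\lambda_n}x_n+e_n,\tag{1.3}$$

where $h:H\to H$ is a contraction with constant $\tau\in[0,1)$. They proved that, for summable errors, it converges strongly to the unique point $z$ with $z=P_Sh(z)$. For a constant anchor $h\equiv u$, this point is $P_Su$.

Their theorem imposes no relation between consecutive parameters. Classical results on anchored iterations do impose one, such as Wittmann's condition $\sum|\alpha_{n+1}-\alpha_n|<\infty$ in [18] or Xu's condition $\alpha_{n+1}/\alpha_n\to1$ in [19]. Is anything lost when such conditions are removed? We show that the ability to find the support or the rank of $z$ is lost, and we determine the condition that restores it.

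Finite identification goes back to work such as Burke and Moré [3] and Hare and Lewis [11]. For (1.2) it was established by Hale, Yin and Zhang [10] for the $\ell^1$ norm, and by Liang, Fadili and Peyré [12] for partly smooth $g$. Exact identification in these results requires the nondegeneracy condition

$$-\nabla f(z)\in\operatorname{ri}\partial g(z).\tag{1.4}$$

Without (1.4), Fadili, Malick and Peyré [9] enclose the structure of the iterates between that of $z$ and a larger one determined by $\nabla f(z)$. More recently, Qin and Liang [15] gave a geometric explanation of how identification can occur under degeneracy, and degenerate primal-dual problems were treated in [5]. To our knowledge, none of these works decides the question for (1.3).

The difficulty is that the selection made by (1.3) works against (1.4). For the problems considered below, (1.4) forces $z\in\operatorname{ri}S$, see Remark 2.5. However, $P_Su\in\operatorname{ri}S$ only if the projection of $u$ onto the affine hull of $S$ already lies in $S$. So if $S$ is bounded and is not a single point, (1.4) fails for a proportion of the anchors in a ball that tends to one as the radius grows.

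We prove that exact identification nevertheless holds for generic data, provided that

$$\frac{\theta_{n+1}}{\theta_n}\to1\quad\text{and}\quad\lambda_{n+1}-\lambda_n\to0,\qquad\text{where }\theta_n=\frac{\alpha_n}{\mu_n},\tag{R}$$

and $\|e_n\|=o(\alpha_n)$. The setting is finite-dimensional least squares with the regularizers of Definition 1.5, and the parameters are admissible in the sense defined below. Theorem 2.7 shows that these conditions are also necessary, already for a lasso in three variables. Theorem 2.9 shows that, for almost all data, the convergence hypotheses alone guarantee identification for a lasso exactly when its solution is unique.

We now collect the tools. We write $N_C(x)$ for the normal cone to a convex set $C$, $\operatorname{ri}C$ for its relative interior, and $G_\lambda=I-V_\lambda$. Standard facts of convex analysis are taken from [16]. The parameters of (1.3) are called *admissible* if $\alpha_n,\mu_n\in(0,1)$, $\beta_n\in[0,1)$, $\alpha_n+\beta_n+\mu_n=1$, and

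(a) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(b) $\underline\mu:=\inf\mu_n>0$;

(c) all $\lambda_n$ lie in an interval $\Lambda=[\underline\lambda,\bar\lambda]\subset(0,2/L)$.

**Lemma 1.1.** *Put $\nu=2/(2+\bar\lambda L)>\frac12$ and $c=\underline\mu(2\nu-1)$. For $\lambda,\lambda'\in\Lambda$, $\mu\in[\underline\mu,1]$, $x,y\in H$ and $\pi\in S$, we have $G_\lambda\pi=0$ and*

$$\langle G_\lambda x-G_\lambda y,x-y\rangle\ge\nu\|G_\lambda x-G_\lambda y\|^2,\tag{1.5}$$

$$\|x-\mu G_\lambda x-\pi\|^2\le\|x-\pi\|^2-c\|G_\lambda x\|^2,\tag{1.6}$$

$$\|G_{\lambda'}x-G_\lambda x\|\le|1-\lambda'/\lambda|\,\|G_\lambda x\|.\tag{1.7}$$

*Proof.* The operator $V_\lambda$ is $\frac{2+\lambda L}4$-averaged with fixed point set $S$, see [7, Lemma 1.8 and Proposition 1.10]. This gives (1.5), and (1.6) follows by expanding the square. For fixed $x$, put $\varphi=g+\langle\nabla f(x),\cdot\rangle$. Then $V_\lambda x=\mathrm{prox}_{\lambda\varphi}x$ and $V_{\lambda'}x=\mathrm{prox}_{\lambda'\varphi}x$. By the resolvent identity,

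$$V_\lambda x=\mathrm{prox}_{\lambda'\varphi}\big(x-(1-\lambda'/\lambda)G_\lambda x\big).$$

Nonexpansiveness of $\mathrm{prox}_{\lambda'\varphi}$ yields (1.7). □

**Lemma 1.2.** ([7]) *Let the parameters be admissible, and suppose that $\sum\|e_n\|<\infty$ or $\|e_n\|=o(\alpha_n)$. Then (1.3) converges strongly to $z=P_Sh(z)$.*

For $e_n=0$ this is [7, Theorem 2.1]. The extra assumption $\limsup\mu_n<1$ made there serves only to produce the negative term in [7, (2.11)], which (1.6) also supplies. Both kinds of errors are then covered by the comparison

$$\|x_{n+1}-x'_{n+1}\|\le(1-(1-\tau)\alpha_n)\|x_n-x_n'\|+\|e_n\|$$

with an exact sequence $\{x_n'\}$.

**Lemma 1.3.** *Let $c_n\in[0,1]$, $a_n\ge0$ and $\sum a_n=\infty$. Define $r_0=0$ and $r_{n+1}=c_nr_n+a_n$. If $\zeta_{n+1}=c_n\zeta_n+a_n(\ell+o(1))$ for all large $n$, then $\zeta_n=(\ell+o(1))r_n$.*

*Proof.* Given $\epsilon>0$, for large $N$ and $n>N$ we have

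$$|\zeta_n-\ell r_n|\le|\zeta_N-\ell r_N|\prod_{k=N}^{n-1}c_k+\epsilon r_n,\qquad r_n\ge\Big(\prod_{k=N}^{n-1}c_k\Big)\sum_{k=N}^{n-1}a_k .$$

The second inequality shows that the product is $o(r_n)$. □

**Lemma 1.4.** ([2]) *Let $K$ be a closed convex set and $P$ a polyhedron in a finite-dimensional space. Suppose that $P\cap\operatorname{ri}K\ne\emptyset$, or that $K$ is a polyhedron meeting $P$. Then on each bounded set there is a constant $C$ with*

$$\operatorname{dist}(x,K\cap P)\le C\big(\operatorname{dist}(x,K)+\operatorname{dist}(x,P)\big).$$

**Definition 1.5.** Let $H=H_1\times\dots\times H_m$ be finite-dimensional. We call $g(x)=\sum_ig_i(x^i)$ *structured* if each $g_i$ is either a proper polyhedral convex function or a positive multiple of the nuclear norm on a space of real matrices. For $z\in\operatorname{dom}g$, let $M_z$ be the set of points $p$ such that

- $\partial g_i(p^i)=\partial g_i(z^i)$ on each polyhedral block;
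- $\operatorname{rank}p^i=\operatorname{rank}z^i$ on each nuclear norm block.

A sequence generated by (1.3) *identifies* $z$ if $V_{\lambda_n}x_n\in M_z$ for all large $n$.

For the $\ell^1$ norm, $M_z$ consists of the vectors with the same signs as $z$. Matrices with one column give the group lasso, for which $M_z$ records the active groups. Anisotropic total variation and indicator functions of polyhedra are also structured. The definition uses $V_{\lambda_n}x_n$ because the term $\alpha_nh(x_n)$ generally prevents $x_n$ itself from being sparse.

Part (i) of the next lemma is known, see [20]. Part (ii) is a directional version of the identification criteria in [3], [11], [15].

**Lemma 1.6.** *Let $g$ be structured, $\bar v\in\partial g(z)$ and $K=(\partial g)^{-1}(\bar v)$.*

(i) *We have $\operatorname{dist}(p,K)=O(\|v-\bar v\|)$ as $(p,v)\to(z,\bar v)$ with $v\in\partial g(p)$.*

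(ii) *Suppose that $v_k\in\partial g(p_k)$, $p_k\to z$, $0<t_k\to0$ and $w_k:=(v_k-\bar v)/t_k\to w\in\operatorname{ri}N_K(z)$. Then $p_k\in M_z$ for all large $k$.*

(iii) *Every $w\in N_K(z)$ can be written as $w'+w''$, where $w''\perp K-z$ and $\langle w',p'-p\rangle=o(\|p'-p\|)$ as $p,p'\to z$ in $M_z$.*

*Proof.* All three statements can be checked block by block.

*Polyhedral blocks.* Both $g$ and $g^*$ are polyhedral. Hence $\partial g(p)\subset\partial g(z)$ for $p$ near $z$, and $(\partial g)^{-1}(v)\subset K$ for $v$ near $\bar v$. This proves (i).

In (ii), we have $p_k\in K$ for large $k$, and monotonicity of $\partial g$ gives $w_k\in N_K(p_k)$. Since $K$ has finitely many normal cones, $w\in N_K(p_k)$ for large $k$, so $\langle w,p_k-z\rangle=0$. The functional $\langle\cdot,p_k-z\rangle$ is nonpositive on $N_K(z)$ and vanishes at a relative interior point. It therefore vanishes on $N_K(z)$. If $v'\in\partial g(z)$, then $v'-\bar v\in N_K(z)$ by monotonicity, and so

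$$g(p_k)-g(z)=\langle\bar v,p_k-z\rangle=\langle v',p_k-z\rangle .$$

Thus $v'\in\partial g(p_k)$, which proves (ii).

For (iii), let $p\in M_z$ and $\xi=p-z$. Every $v'\in\partial g(z)=\partial g(p)$ satisfies $\langle v',\xi\rangle=g(p)-g(z)=\langle\bar v,\xi\rangle$. As $g$ is polyhedral, it follows that $g(z\pm t\xi)=g(z)\pm t\langle\bar v,\xi\rangle$ for small $t>0$. Hence $z\pm t\xi\in K$ and $\xi\perp N_K(z)$. We may take $w'=w$.

*Nuclear norm blocks.* By scaling, assume that $g=\|\cdot\|_*$. All subgradients have operator norm at most one. For such a matrix $v$, the singular value decomposition gives

$$(\partial g)^{-1}(v)=\{vX:\ X\succeq0,\ \operatorname{ran}X\subset W_v\},\qquad W_v=\ker(I-v^Tv).$$

Write $W=W_{\bar v}$, let $P$ be the orthogonal projection onto $W$, and write $z=\bar vZ$ as above. Put $r=\operatorname{rank}Z=\operatorname{rank}z$.

If $p=vX$ as above, then $\|X\|=\|p\|$ and $(I-\bar v^T\bar v)X=(v^Tv-\bar v^T\bar v)X$. Hence $X-PX=O(\|v-\bar v\|)$, and by symmetry $X-PXP=O(\|v-\bar v\|)$. Since $\bar vPXP\in K$, (i) follows.

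To a matrix $w$ associate $Y=\frac12P(\bar v^Tw+w^T\bar v)P$. The linear map $w\mapsto Y$ is onto the symmetric matrices with range in $W$. For every such symmetric matrix $X$,

$$\langle w,\bar vX\rangle=\langle Y,X\rangle=\langle\bar vY,\bar vX\rangle.\tag{1.8}$$

Thus $w\in N_K(z)$ if and only if $Y\preceq0$ and $YZ=0$. Moreover, $w\in\operatorname{ri}N_K(z)$ if and only if, in addition, $Y$ is negative definite on $W\cap\ker Z$.

In (ii), we have $\operatorname{rank}p_k\ge r$ for large $k$. Suppose that the inequality is strict along a subsequence. Then $\dim W_{v_k}>r$, so $W_{v_k}\cap\ker Z$ contains a unit vector $\xi_k$. We may assume that $\xi_k\to\xi\in W\cap\ker Z$. Now

$$1=\|v_k\xi_k\|^2\le1+2t_k\langle\bar v\xi_k,w_k\xi_k\rangle+t_k^2\|w_k\xi_k\|^2 .$$

Dividing by $t_k$ and passing to the limit gives $\langle Y\xi,\xi\rangle\ge0$, a contradiction.

For (iii), take $w'=\bar vY$. By (1.8), $w-w'\perp K-z$. Also $z^Tw'=ZY=0$ and $w'z^T=\bar vYZ\bar v^T=0$. So $w'$ is normal at $z$ to the embedded smooth manifold of matrices of rank $r$, which gives the estimate. □

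## 2. Main results

In this section the parameters are admissible, $z=P_Sh(z)$, and

$$d=h(z)-z\in N_S(z).$$

We first find the asymptotic form of the residual in a Hilbert space. We then deduce identification, and finally prove the converse statements.

**Theorem 2.1.** *Assume (R), $\|e_n\|=o(\alpha_n)$, and the following two conditions.*

(E) *There is $\kappa>0$ such that $\operatorname{dist}(x,S)\le\kappa\|G_\lambda x\|$ for all $\lambda\in\Lambda$ and all $x$ in a fixed neighborhood of $z$.*

(F) *There are $\eta,C_0>0$ with the following property. If $y_k,y_k'\to z$, $0<t_k\to0$, $\gamma_k,\gamma_k'\in\Lambda$, $y_k'-y_k=O(t_k)$ and*

$$\|t_k^{-1}G_{\gamma_k}y_k-d\|\le\eta,\qquad\|t_k^{-1}G_{\gamma_k'}y_k'-d\|\le\eta,$$

*then $\limsup_k t_k^{-1}\langle d,y_k'-y_k\rangle\le C_0$.*

*Then, for every $x_0\in H$, the sequence (1.3) satisfies*

$$\frac{\mu_n}{\alpha_n}\,(x_n-V_{\lambda_n}x_n)\to h(z)-z\quad\text{strongly}.\tag{2.1}$$

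*Proof.* Put $R_n=G_{\lambda_n}x_n/\theta_n$ and $\omega_n=d-R_n$. We must show that $\omega_n\to0$. The iteration reads

$$x_{n+1}=x_n-\mu_nG_{\lambda_n}x_n+\alpha_n(h(x_n)-x_n)+e_n .$$

Since $x_n\to z$ by Lemma 1.2, we have

$$x_{n+1}-x_n=\theta_n\big(\mu_n\omega_n+o(1)\big).\tag{2.2}$$

By (1.5),

$$\langle R_n,x_n-\pi\rangle\ge0\qquad\text{for all }\pi\in S.\tag{2.3}$$

**Step 1.** We show that $\operatorname{dist}(x_n,S)=O(\theta_n)$.

By (E) and (1.6) with $\pi=P_Sx_n$, there is $q<1$ such that, for large $n$,

$$\operatorname{dist}(x_{n+1},S)\le q\operatorname{dist}(x_n,S)+O(\theta_n).$$

Divide by $\theta_{n+1}$ and use $\theta_n/\theta_{n+1}\to1$ to obtain the claim. Also $\|G_\lambda x\|\le2\operatorname{dist}(x,S)$. Hence there is $B$ such that, for all $n$,

$$\operatorname{dist}(x_n,S)\le B\theta_n,\qquad\|R_n\|,\ \|\omega_n\|,\ \|d\|\le B.\tag{2.4}$$

**Step 2.** We show that

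$$\|\omega_{n+1}\|^2+c\|\omega_{n+1}-\omega_n\|^2\le\|\omega_n\|^2+o(1).\tag{2.5}$$

Let $\Delta_n=(G_{\lambda_n}x_{n+1}-G_{\lambda_n}x_n)/\theta_n$. By (R), (1.7) and (2.4), we have $\Delta_n=\omega_n-\omega_{n+1}+o(1)$. From (1.5) and (2.2),

$$\mu_n\langle\Delta_n,\omega_n\rangle\ge\nu\|\Delta_n\|^2-o(1).$$

Since $\underline\mu\le\mu_n\le1$, it follows that

$$\|\omega_{n+1}\|^2=\|\omega_n-\Delta_n\|^2+o(1)\le\|\omega_n\|^2-(2\nu-1)\|\Delta_n\|^2+o(1).$$

This gives (2.5).

**Step 3.** We show that $\liminf\|\omega_n\|=0$.

For each $k\ge1$, the quantity $\langle d,x_n\rangle-\frac1k\sum_{i<n}\alpha_i$ tends to $-\infty$ as $n\to\infty$. Let $s=s_k$ maximize it over $n\ge k$. Put

$$X_j=\frac{x_{s+j}-P_Sx_s}{\theta_s},\qquad w_j=\omega_{s+j}\qquad(j\ge0).$$

In this step, $o(1)$ refers to $k\to\infty$ with $j$ fixed. The choice of $s$, together with (R) and (2.2), gives

$$\langle d,X_j-X_0\rangle\le o(1),\qquad X_{j+1}-X_j=\mu_{s+j}w_j+o(1).$$

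We have $\|X_0\|\le B$, so (2.3) yields $\langle w_j,X_j\rangle\le\langle d,X_j\rangle\le B^2+o(1)$. Therefore $\|X_{j+1}\|^2\le\|X_j\|^2+3B^2+o(1)$, and

$$\|X_j\|^2\le(3j+1)B^2+o(1).\tag{2.6}$$

By a diagonal argument, we may assume that the limits $\rho_j=\lim_k\|w_j\|$ and $\delta_j=\lim_k\|w_{j+1}-w_j\|$ exist for all $j$. By (2.5), $\sum_j\delta_j^2\le B^2/c$. For $m\ge1$, summation by parts gives

$$\sum_{j=m}^{2m-1}\langle w_j,X_{j+1}-X_j\rangle=\langle w_{2m},X_{2m}\rangle-\langle w_m,X_m\rangle-\sum_{j=m}^{2m-1}\langle w_{j+1}-w_j,X_{j+1}\rangle .$$

Let $k\to\infty$ and use (2.6) and the Cauchy–Schwarz inequality. We obtain

$$\frac{\underline\mu}{m}\sum_{j=m}^{2m-1}\rho_j^2\le\sqrt7B\left(\frac{2B}{\sqrt m}+\Big(\sum_{j\ge m}\delta_j^2\Big)^{1/2}\right).$$

The right-hand side tends to zero as $m\to\infty$. Each $\rho_j$ is at least $\liminf\|\omega_n\|$, so the claim follows.

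**Step 4.** We show that $\omega_n\to0$.

Otherwise, choose $0<\sigma<\min\{\eta,\limsup\|\omega_n\|\}$. By Step 3 there are $m_k\to\infty$ with $\|\omega_{m_k}\|\le\sigma/2$. Let $n_k$ be the first index after $m_k$ with $\|\omega_{n_k}\|\ge\sigma$. By (2.5), $n_k-m_k\to\infty$.

Fix $j\ge1$, and write $n=n_k$ and $s=n_k-j$. For large $k$ we have $\|\omega_s\|<\sigma\le\|\omega_n\|$. Summing (2.5) over $s\le i<n$ shows that $\|\omega_n\|\to\sigma$ and $\max_{s\le i\le n}\|\omega_i-\omega_n\|\to0$ as $k\to\infty$. Hence, by (2.2),

$$x_n-x_s=\theta_n\big(T_k\omega_n+o(1)\big),\qquad T_k=\sum_{i=s}^{n-1}\mu_i\in[j\underline\mu,j].$$

Since $\sigma<\eta$, condition (F) applies for large $k$ with $y_k=x_s$, $y_k'=x_n$ and $t_k=\theta_n$. It gives

$$T_k\langle d,\omega_n\rangle\le C_0+o(1).$$

On the other hand, (2.3) with $\pi=P_Sx_s$ and (2.4) give $\langle R_n,x_n-x_s\rangle\ge-B^2\theta_s$. Thus

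$$T_k\langle R_n,\omega_n\rangle\ge-B^2-o(1).$$

Subtracting these inequalities and letting $k\to\infty$, we get $j\underline\mu\sigma^2\le C_0+B^2$. This cannot hold for every $j$. □

**Remark 2.2.** By (2.2), the limit (2.1) is equivalent to $x_{n+1}-x_n=o(\alpha_n)$. Estimates of this kind are familiar in hierarchical fixed point problems, see [14]. The usual nonexpansiveness argument needs a condition such as $\alpha_{n+1}-\alpha_n=o(\alpha_n^2)$, which excludes $\alpha_n=1/(n+2)$. Under (R), the remainder in (2.5) need be neither summable nor $o(\alpha_n)$, and Steps 3 and 4 replace that argument.

From now on, $H$ is finite-dimensional, $g$ is structured, and

$$f(x)=\tfrac12\|Ax-b\|^2,$$

where $A$ is a linear map into a Euclidean space with $\|A\|^2\le L$. The map $A$ is constant on $S$. Put

$$\bar v=A^*(b-Az),\qquad K=(\partial g)^{-1}(\bar v),\qquad E=\operatorname{span}(K-K).$$

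These objects do not depend on the choice of $z\in S$, and $S=\{x\in K:Ax=Az\}$. In place of (1.4) we use two conditions:

(N1) $A\big(N_K(z)^\perp\big)=A(E)$;

(N2) $d\in\operatorname{ri}N_S(z)$.

They are the constraint nondegeneracy and strict complementarity conditions, in the spirit of [1], for the problem of projecting $h(z)$ onto $S$. Since $N_K(z)^\perp\subset E$, condition (N1) is equivalent to the implication

$$A^*q\in\operatorname{span}N_K(z)\ \Longrightarrow\ A^*q\in E^\perp.\tag{2.7}$$

Part (ii) of the next lemma follows the error bound arguments of Luo and Tseng [13] and of Zhou and So [20].

**Lemma 2.3.**

(i) *If (N1) holds, then $S\cap\operatorname{ri}K\neq\emptyset$ and*

$$N_S(z)=N_K(z)+\operatorname{ran}A^*,\qquad\operatorname{ri}N_S(z)=\operatorname{ri}N_K(z)+\operatorname{ran}A^*.$$

(ii) *If (N1) holds or $K$ is a polyhedron, then (E) holds.*

(iii) *Assume (N1). Let $y_k\to z$, $0<t_k\to0$, $\gamma_k\in\Lambda$ and $t_k^{-1}G_{\gamma_k}y_k\to R$. Then $R\in N_S(z)$. If $R\in\operatorname{ri}N_S(z)$, then $V_{\gamma_k}y_k\in M_z$ for all large $k$.*

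*Proof.* (i) Suppose that $S\cap\operatorname{ri}K=\emptyset$. Then $Az\notin A(\operatorname{ri}K)=\operatorname{ri}A(K)$. So some $q$ supports $A(K)$ at $Az$ and is not constant on $A(K)$. This means that $A^*q\in N_K(z)\setminus E^\perp$, contrary to (2.7). The two formulas now follow from the sum rules for normal cones and relative interiors.

(ii) Let $x$ be near $z$ and $\lambda\in\Lambda$. Put $p=V_\lambda x$ and $v=\lambda^{-1}(x-p)-\nabla f(x)\in\partial g(p)$. Then

$$v-\bar v=\lambda^{-1}G_\lambda x-A^*A(x-z),\tag{2.8}$$

and $(p,v)\to(z,\bar v)$ as $x\to z$, uniformly in $\lambda$. Write $\pi=P_Sx$, $D=\|x-\pi\|$, $r=\|x-p\|$ and $a=\|A(x-z)\|\le\|A\|D$. Lemma 1.4, Lemma 1.6(i) and (2.8) give $D\le C(r+a)$. By monotonicity of $\partial g$,

$$0\le\langle v-\bar v,p-\pi\rangle=\lambda^{-1}\langle x-p,p-\pi\rangle-a^2+\langle A(x-z),A(x-p)\rangle .$$

As $\|p-\pi\|\le D$, we get $a^2\le(\underline\lambda^{-1}+L)rD$. Thus $D\le Cr+C'\sqrt{rD}$, which implies (E).

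(iii) For $\pi\in S$ we have $\langle G_{\gamma_k}y_k,y_k-\pi\rangle\ge0$. Dividing by $t_k$ and passing to the limit gives $R\in N_S(z)$.

Now let $R\in\operatorname{ri}N_S(z)$, and suppose that $p_k=V_{\gamma_k}y_k\notin M_z$ along a subsequence. Define $v_k\in\partial g(p_k)$ as in (ii). By (E), $A(y_k-z)=O(t_k)$. So by (2.8), along a further subsequence,

$$\frac{v_k-\bar v}{t_k/\gamma_k}\to w\in R+\operatorname{ran}A^*.$$

For $y\in K$ we have $\langle v_k-\bar v,p_k-y\rangle\ge0$, and therefore $w\in N_K(z)$. By (i), there is $w_0\in\operatorname{ri}N_K(z)$ with $w-w_0\in\operatorname{ran}A^*$. Then (2.7) gives $w-w_0\in E^\perp$. The cone $N_K(z)$ is invariant under translation by $E^\perp$, so $w\in\operatorname{ri}N_K(z)$. This contradicts Lemma 1.6(ii). □

**Theorem 2.4.** *In the finite-dimensional least squares setting above, assume (R) and $\|e_n\|=o(\alpha_n)$.*

(i) *If (N1) and (N2) hold, then every sequence generated by (1.3) identifies $z$ and satisfies (2.1).*

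(ii) *If $K$ is a polyhedron, then (2.1) holds without (N1) or (N2). This covers all data for polyhedral $g$ and for the group lasso.*

*Proof.* In both cases (E) holds by Lemma 2.3(ii). We verify (F).

(i) By (N2), choose $\eta>0$ such that every $R\in N_S(z)$ with $\|R-d\|\le\eta$ lies in $\operatorname{ri}N_S(z)$. Take sequences as in (F), and put $p_k=V_{\gamma_k}y_k$ and $p_k'=V_{\gamma_k'}y_k'$. By compactness and Lemma 2.3(iii), both points lie in $M_z$ for large $k$.

By Lemma 2.3(i) and Lemma 1.6(iii), we can write $d=w'+d''$, where $d''\perp S-z$ and $w'$ has the property stated in Lemma 1.6(iii). Since $p_k'-p_k=O(t_k)$, we obtain

$$\begin{aligned}\langle d,y_k'-y_k\rangle&=\langle w',p_k'-p_k\rangle+\langle w',G_{\gamma_k'}y_k'-G_{\gamma_k}y_k\rangle+\langle d'',y_k'-y_k\rangle\\&\le o(t_k)+2\big(\|w'\|+\kappa\|d''\|\big)\big(\|d\|+\eta\big)t_k .\end{aligned}$$

Here the last inner product was bounded by $\|d''\|\big(\operatorname{dist}(y_k,S)+\operatorname{dist}(y_k',S)\big)$, and then by (E). Thus (F) holds, and Theorem 2.1 gives (2.1). Applying Lemma 2.3(iii) with $y_n=x_n$, $t_n=\theta_n$ and $R=d$ gives identification.

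(ii) Now $S$ is a polyhedron. Let $S_d=\{\pi\in S:\langle d,z-\pi\rangle=0\}$. By Hoffman's bound there is $\chi>0$ with

$$\operatorname{dist}(\pi,S_d)\le\chi\langle d,z-\pi\rangle\qquad\text{for all }\pi\in S.$$

Put $\eta=1/(2\chi)$. Let $y$ be near $z$, and suppose that $R=G_\lambda y/t$ satisfies $\|R-d\|\le\eta$. With $\pi=P_Sy$ and $\pi'=P_{S_d}\pi$, we have

$$0\le\langle R,y-\pi'\rangle\le\kappa\|R\|^2t-\langle d,z-\pi\rangle+\eta\|\pi-\pi'\|\le\kappa\|R\|^2t-\tfrac12\langle d,z-\pi\rangle .$$

Together with $\|y-\pi\|\le\kappa\|R\|t$, this gives $|\langle d,y-z\rangle|\le Ct$, with $C$ independent of $y$, $t$ and $\lambda$. So (F) holds, and Theorem 2.1 applies. □

**Remark 2.5.** Condition (1.4) implies $z\in\operatorname{ri}K$. Indeed, on a polyhedral block it makes the cone $N_K(z)$, which is generated by $\partial g(z)-\bar v$, a subspace. On a nuclear norm block it says that $Z$ is positive definite on $W$. Hence (1.4) implies $z\in\operatorname{ri}S$, and it also implies (N1) and (N2).

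Theorem 2.4 covers boundary points as well. For example, let $g$ be the nuclear norm on square matrices, let $A$ extract the diagonal, and let $b=(2,\dots,2)$. Then $K$ is the positive semidefinite cone and $S$ is the set of correlation matrices. Condition (2.7) holds at every $z\in S$, because $\operatorname{diag}(q)z=0$ forces $q=0$. So under (R) and (N2), the exact algorithm with $h\equiv u$ finds the rank of the correlation matrix nearest to $u$ in finitely many steps. Condition (1.4) holds only when that matrix has full rank.

We next show that (N1) and (N2) hold generically. For the lasso, the statement about (N1) is closely related to a result of Tibshirani and Taylor [17]. The statement about (N2) with a constant anchor is a case of the generic nondegeneracy theorem of Drusvyatskiy and Lewis [6].

**Proposition 2.6.** *Fix $A$ and a structured $g$. For almost every $b$, condition (N1) holds at every point of $S$. Moreover, for every $b$ with $S\neq\emptyset$ and every contraction $h_0$, condition (N2) holds for $h=h_0+u$ for almost every $u\in H$.*

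*Proof.* Let $\mathcal B$ be the set of $b$ for which (N1) fails at some solution. Since $g$ is semialgebraic, so is $\mathcal B$, by the Tarski–Seidenberg theorem. A semialgebraic set with empty interior has measure zero, so it suffices to show that $\mathcal B$ has empty interior.

Take $b\in\mathcal B$, a solution $z$, and the corresponding $K$ and $E$. For $x\in K$, the data $b'=b+A(x-z)$ have the same $\bar v$ and $K$, and their solution set is $\{x'\in K:Ax'=Ax\}$.

The semialgebraic set $K$ is a finite union of smooth manifolds $K_j$. The tangent space to $K_j$ at a point $x'$ is contained in $N_K(x')^\perp$. By Sard's theorem, almost every point of the affine space $Az+A(E)$ is a regular value of all the maps $A|_{K_j}:K_j\to Az+A(E)$. The convex set $A(K)$ contains $Az$ and has nonempty interior in that affine space. Hence it contains regular values $Ax$ arbitrarily close to $Az$. For the corresponding $b'$, (N1) holds at every solution. Thus $b$ is not an interior point of $\mathcal B$.

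For fixed $b$ with $S\ne\emptyset$, the set

$$\mathcal U=\{w:\ w-P_Sw\notin\operatorname{ri}N_S(P_Sw)\}$$

is semialgebraic. It has empty interior, since $w$ is a limit of points of $P_Sw+\operatorname{ri}N_S(P_Sw)$. So it has measure zero. If (N2) fails for $h=h_0+u$, then $w=h(z)$ lies in $\mathcal U$ and $u=w-h_0(P_Sw)$. Such points $u$ lie in a Lipschitz image of $\mathcal U$, which has measure zero. □

We can now prove the characterization.

**Theorem 2.7.** *Fix $L>0$, admissible parameters, and tolerances $\varepsilon_n\ge0$. The following statements are equivalent.*

(i) *Condition (R) holds and $\varepsilon_n=o(\alpha_n)$.*

(ii) *For every structured $g$, every $A$ with $\|A\|^2\le L$, almost every $b$ with $S\neq\emptyset$, and almost every $u$, every sequence (1.3) with $h\equiv u$ and $\|e_n\|\le\varepsilon_n$ identifies $P_Su$.*

(iii) *The same holds, for almost every $b>1$ and almost every $u\in\mathbb R^3$, for the lasso*

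$$f(x)=\frac a2\Big(x^1+x^2+\frac12x^3-b\Big)^2,\qquad g(x)=a\|x\|_1,\qquad a=\frac{4L}9,\tag{2.9}$$

*where superscripts denote coordinates.*

*If (R) fails, then for each $b>1$ in (2.9) there is a nonempty open set of anchors for which the exact algorithm fails to identify $P_Su$ from every initial point.*

*Proof.* Theorem 2.4 and Proposition 2.6 show that (i) implies (ii). Statement (iii) is a case of (ii), with $A=\sqrt a\,(1,1,\frac12)$ and data $\sqrt a\,b$. We prove the remaining assertions in three steps.

**Step 1.** We compute $V_{\lambda_n}$ near a vertex of $S$.

Fix $b>1$. The set $S$ is the segment joining $z=(b-1,0,0)$ to $(0,b-1,0)$, and $K=\mathbb R_+^2\times\{0\}$. Take $u=z+d$ with $d^2<d^1$. Then $P_Su=z$, and (N1) and (N2) hold. Put

$$\xi_n=x_n-z,\qquad y_n=\xi_n^1+\xi_n^2+\tfrac12\xi_n^3,\qquad\ell_n=a\lambda_n\in[a\underline\lambda,\tfrac89).$$

When $x_n$ is close to $z$, soft thresholding gives

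$$V_{\lambda_n}x_n=\big(x_n^1-\ell_ny_n,\ \max\{\xi_n^2-\ell_ny_n,0\},\ 0\big).\tag{2.10}$$

So a sequence converging to $z$ identifies $z$ if and only if

$$\xi_n^2\le\ell_ny_n\qquad\text{for all large }n.\tag{2.11}$$

**Step 2.** Let $e_n=0$. Suppose that, for a dense set of $d$ in the half-space $d^2<d^1$, some initial point leads to identification. We show that (R) holds.

Put $c_n=1-\alpha_n-\mu_n\ell_n\in(0,1)$. Starting from zero, define three nonnegative sequences, independent of $d$, by

$$r_{n+1}=\beta_nr_n+\alpha_n,\qquad s_{n+1}=c_ns_n+\alpha_n,\qquad q_{n+1}=c_nq_n+\mu_n\ell_nr_n.\tag{2.12}$$

Since $r_{n+1}\ge\alpha_n$, we have $\sum\mu_n\ell_nr_n=\infty$. By (2.10), an identifying sequence satisfies, for large $n$,

$$\xi_{n+1}^j=\beta_n\xi_n^j+\alpha_nd^j\quad(j=2,3),\qquad\xi_{n+1}^1=c_n\xi_n^1+\alpha_nd^1-\mu_n\ell_n\big(\xi_n^2+\tfrac12\xi_n^3\big).$$

Let $D=d^2+\frac12d^3$. Apply Lemma 1.3 first to $\xi_n^j$ and then to $\xi_n^1-d^1s_n$. This gives

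$$\xi_n^j=(d^j+o(1))r_n\quad(j=2,3),\qquad\xi_n^1=d^1s_n-(D+o(1))q_n .$$

Thus (2.11) becomes

$$r_nd^2\le\ell_ns_nd^1+\ell_n(r_n-q_n)D+o(r_n+q_n).$$

Put $m_n=r_n+s_n+q_n$, and let $(r,s,q,\ell)$ be any cluster point of $(r_n/m_n,s_n/m_n,q_n/m_n,\ell_n)$. Then

$$rd^2\le\ell sd^1+\ell(r-q)D.$$

By density, this holds whenever $d^2\le d^1$ and $D\in\mathbb R$. As $\ell>0$, varying $D$ gives $q=r$. Taking $d^1=d^2=\pm1$ then gives $\ell s=r$. Since $r+s+q=1$, we also have $r>0$. The cluster point was arbitrary, so

$$q_n/r_n\to1,\qquad\ell_ns_n/r_n\to1.\tag{2.13}$$

By (2.12) and (2.13),

$$q_{n+1}-q_n=-\alpha_nq_n+\mu_n\ell_n(r_n-q_n)=o(q_n).$$

Hence $r_{n+1}/r_n\to1$, and $\alpha_n=r_{n+1}-\beta_nr_n=(\mu_n+o(1))r_n$. Therefore $\theta_n/r_n\to1$, and so $\theta_{n+1}/\theta_n\to1$. Next,

$$s_{n+1}-s_n=-\alpha_ns_n+\mu_n(\theta_n-\ell_ns_n)=o(s_n).$$

With (2.13), this gives $\ell_{n+1}/\ell_n\to1$. Thus (R) holds.

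The contrapositive is the last assertion of the theorem. In particular, (iii) implies (R).

**Step 3.** Assume (R) and $\limsup\varepsilon_n/\alpha_n>\delta>0$. We show that (iii) fails.

Take any $x_0$ and any $d$ in the open set $0<d^1-d^2<\delta\underline\mu/2$. Suppose that finitely many nonzero errors have been chosen, and continue the iteration without errors. Theorem 2.4 and (2.10) give $\ell_ny_n/\theta_n\to d^1$ and $\xi_n^2/\theta_n\to d^2$. Hence

$$\xi_{n+1}^2-\ell_{n+1}y_{n+1}=\theta_n\big(d^2-d^1+o(1)\big).$$

Choose a large $n$ with $\varepsilon_n\ge\delta\alpha_n$, and insert the error $e_n=\frac12\delta\alpha_n(-1,1,0)$, whose norm is at most $\varepsilon_n$. This leaves $y_{n+1}$ unchanged and increases $\xi_{n+1}^2$ by at least $\frac12\delta\underline\mu\theta_n$. By (2.10), the second coordinate of $V_{\lambda_{n+1}}x_{n+1}$ becomes positive.

Repeat this construction, choosing the $k$-th index so large that $\alpha_n\le2^{-k}$. The resulting errors are summable, so $x_n\to z$. However, $V_{\lambda_n}x_n\notin M_z$ for infinitely many $n$. □

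**Remark 2.8.** Condition (R) holds for $\alpha_n=(n+2)^{-p}$ with $0<p\le1$, $\mu_n=1-\alpha_n$ and constant $\lambda_n$. It fails for the halving schedule

$$\mu_n=\tfrac12,\qquad\lambda_n=1/L,\qquad\alpha_n=2^{-k-2}\quad(2^k\le n+1<2^{k+1}),$$

although this schedule is monotone, satisfies Wittmann's condition and satisfies the hypotheses of [7]. Step 3 shows that summable errors can also prevent identification.

Neither (N1) nor (N2) can be omitted from Theorem 2.4(i). For (N1), take $f(x)=\frac12(x-1)^2$ and $g(x)=|x|$ on $\mathbb R$, with $\lambda_n=\frac12$, $e_n=0$ and $u,x_0>0$. Then $z=0$ and (N2) holds, but $V_{\lambda_n}x_n=x_n/2>0$ for all $n$. For (N2), take (2.9) with $u=z$, $e_n=0$ and $x_0\in\operatorname{ri}S$. Then $V_{\lambda_n}x_n=x_n\in\operatorname{ri}S$ for all $n$.

Finally, we show that the failure of identification is not peculiar to (2.9).

**Theorem 2.9.** *Let $g=\varrho\|\cdot\|_1$ with $\varrho>0$, and suppose that (N1) holds at every point of $S$, as it does for almost every $b$.*

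(i) *If $S$ is a single point, then the exact algorithm identifies it for all admissible parameters, all contractions $h$ and all $x_0$.*

(ii) *Otherwise, there is a nonempty open set of anchors $u$ with the following property. For every $x_0$, there are admissible parameters with $\alpha_n=1/(n+3)$, $\mu_n=\frac12$ and only two values of $\lambda_n$, for which the exact algorithm does not identify $P_Su$.*

*Proof.* Here $K$ consists of the vectors $x$ such that $x^j\bar v^j\ge0$ for all $j$, and $x^j=0$ whenever $|\bar v^j|<\varrho$.

(i) By Lemma 2.3(i), $z\in\operatorname{ri}K$. So $|\bar v^j|<\varrho$ whenever $z^j=0$, which is the classical case (1.4). Since $x_n\to z$, the soft thresholding formula gives identification, as in [10].

(ii) Let $z$ be a vertex of the polytope $S$. Then $z\notin\operatorname{ri}S$, so $z\notin\operatorname{ri}K$. Hence there is $j$ with $z^j=0$ and $|\bar v^j|=\varrho$. After changing the sign of a coordinate, we may assume that $\bar v^j=\varrho$.

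The interior of $N_S(z)$ is nonempty, and it is invariant under adding multiples of $\bar v\in\operatorname{ran}A^*$. Therefore the set of $d\in\operatorname{int}N_S(z)$ with $d^j>0$ is open and nonempty. Fix such a $d$, and let $u=z+d$. Let $\kappa$ be the constant in (E) for the single step size $1/L$, and choose $\lambda'\in(0,1/L)$ with $\lambda'L\kappa\|d\|<d^j$.

Suppose that $\lambda_n=\lambda'$ for finitely many $n$ and $\lambda_n=1/L$ otherwise. Theorem 2.4 and (E) give

$$x_n^j=\theta_n(d^j+o(1)),\qquad\|\nabla f(x_n)+\bar v\|\le L\kappa\theta_n(\|d\|+o(1)).$$

For large $n$, it follows that $(x_n-\lambda'\nabla f(x_n))^j>\lambda'\varrho$, that is, $(V_{\lambda'}x_n)^j>0$. Change $\lambda_n$ to $\lambda'$ at one such index, beyond all previous changes. Repeating this produces admissible parameters for which $(V_{\lambda_n}x_n)^j>0$ infinitely often, although $z^j=0$. □
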